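# Differentially private distance-sensitive set representations for all radii at once

Claude

*Autonomous unpublished manuscript*

**Abstract**

A private distance-sensitive representation of a set $S\subseteq\{0,1\}^d$ with $|S|\le k$, as introduced by Cesaretti, separates queries within distance $r$ of $S$ from queries beyond $cr$. The radius $r$ is fixed before the release. We ask what it costs to let each query choose its own radius. For constant $c$ and constant error, one release per scale gives $\varepsilon=O(\log k\cdot\log d)$. We show that the two logarithms need only be added. For error $\alpha\le 1/10$, $\delta\le 1/100$, $d\ge\log^2(k/\alpha)$ and $d$ large in terms of $c>1$, the least privacy parameter is
$$\Theta\!\left(\frac{c}{(c-1)^2}\log k+\Big(\frac{c}{c-1}\Big)^{2}\,\frac{\log d}{\log 2c}\,\log\frac1\alpha\right),$$
with absolute constants, and it is attained with $\delta=0$. Under the same assumptions, and not counting public coins, this is also the optimal number of bits per element, with or without privacy. For bounded $c$ our construction runs in polynomial time.

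**Keywords**

differential privacy, distance-sensitive filters, nearest-neighbor distance, append-only sketches

## 1. Introduction

Patel et al. [1] showed that a set can be released for exact membership queries with error $\alpha$ and privacy parameter about $\ln(1/\alpha)$. Cesaretti [2] extended this to queries that ask whether the Hamming distance $D(u,S)$ is at most $r$ or more than $cr$. That construction has $\varepsilon=\Theta(\log(k/\alpha))$ when $c$ is bounded away from 1 and $r=O(c\log(k/\alpha))$.

The publisher must commit to $r$. Without privacy this matters little, because the filter can be rebuilt when another radius is wanted. With privacy, every rebuild is charged to the same individuals. This suggests a question that, to our knowledge, has not been considered:

> How much privacy does a single release need if the radius is chosen at query time?

Take $c$ and $\alpha$ constant. There are $\Theta(\log d)$ scales, and covering them one at a time costs $O(\log k\log d)$. There is reason to expect that this is necessary. For large $k$ and $d\ge\log^2(k/\alpha)$, we prove that $\Omega(\log d)$ different scales each require $\varepsilon=\Omega(\log k)$ on their own. We also prove that these costs add up if the elements privatize themselves independently.

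**Our contribution** In the same range of parameters, the true cost is nevertheless $\Theta(\log k+\log d)$. So when $d\le\mathrm{poly}(k)$, all radii together cost only a constant factor more than one. Theorem 7.6 gives the tight dependence on $k$, $d$, $c$ and $\alpha$ under the assumptions in the abstract.

The main construction processes the elements in order. Each reads what has been published, copies the coarse scales of its signature from an earlier element, and contributes a few new scales. For large $c$, a second construction reduces the $\log k$ term to $(\log k)/c$. The lower bound also answers a question of [2]: at suitable radii, its $\log k$ privacy penalty is necessary.

**Organisation** Section 2 discusses earlier work and Section 3 lists the tools we cite. Sections 4 and 5 give the main construction and its analysis. Section 6 treats large $c$. Section 7 proves the lower bounds and states the main result.

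## 2. Related work

### 2.1. Filters with a fixed radius

Distance-sensitive filters are due to Kirsch and Mitzenmacher [3], and Goswami et al. [4] removed their false negatives. Cesaretti [2] applies the mechanism of [1] to the signatures of [4] and searches an $\ell_1$ ball of signatures at query time. Andoni et al. [5] and Aumüller et al. [6] privately count near neighbors, also at one radius, by adding noise to the buckets of Gaussian filters. Section 6 uses filters of this kind (see also [7]).

### 2.2. Sketches for all scales

Kushilevitz, Ostrovsky and Rabani [8] estimate Hamming distances with one block of random parities per scale. We use their signature.

The closest non-private result is by Indyk and Wagner [9]. For Euclidean points with integer coordinates bounded by $\Phi$, they estimate all $k$ distances from a query within a factor $1+\eta$, using on average
$$O\big(\eta^{-2}(\log k\log(1/\eta)+\log(d\Phi)\log(1/\alpha))\big)$$
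bits per point. Both this additive form and the idea of describing a point relative to a nearby one appear there. Their sketch is a compressed clustering tree of the raw data, and no privacy guarantee is given. Their lower bound concerns reporting all $k$ distances, which is harder than answering our yes/no queries.

### 2.3. Positioning of our work

Privacy requires a bound on the influence of every element, which a bound on total size does not provide. We obtain it by never revising a record and never letting one element see the raw value of another. Extending an earlier phrase by a short suffix is the idea behind Ziv–Lempel coding [10]; here the match is approximate.

Our lower bound for the $\log d$ term combines the geometric weighting of Jayram and Woodruff [11] with strong data processing, as used for Gap-Hamming by Hadar et al. [12]. For the $\log k$ term we use hypercontractivity, a familiar tool in near-neighbor lower bounds [7], after removing the low-degree part of the decoder.

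## 3. Preliminaries

Write $U=\{0,1\}^d$, $D(u,\emptyset)=\infty$ and
$$\Lambda=\frac{\log d}{\log 2c}.$$
Logarithms written $\log$ are binary, and mutual information is in nats. Implied constants are absolute unless they carry a subscript.

### 3.1. Differential privacy

An encoder $M$ is $(\varepsilon,\delta)$-DP [13] if $\Pr[M(S)\in R]\le e^\varepsilon\Pr[M(S')\in R]+\delta$ for every event $R$ whenever $|S\triangle S'|=1$. When $\delta=0$ we say $\varepsilon$-DP. We use the Laplace mechanism and the additivity of $\varepsilon$ under adaptive composition. Public coins are independent of $S$. They are part of the release but are not counted as space.

### 3.2. Noise and information

An *$a$-correlated copy* of $x\in\{0,1\}^n$ flips each bit independently with probability $(1-a)/2$. Let $T_af(x)$ be the mean of $f$ on such a copy. The operator $T_a$ multiplies the Fourier coefficient $\hat f(A)$ by $a^{|A|}$. We use three standard facts.

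- **(F1)** For $p\ge2$ and $0\le a\le(p-1)^{-1/2}$, we have $\|T_af\|_p\le\|f\|_2$ under the uniform measure [14].
- **(F2)** If $X$ is uniform, $Y$ is an $a$-correlated copy, and $V-X-Y$ is a Markov chain, then $I(V;Y)\le a^2I(V;X)$ [15, 12].
- **(F3)** If a test accepts $(V,Y)$ with probability $p$, and with probability at most $p'$ under the product of the marginals, then $I(V;Y)\ge p\ln(1/p')-\ln2$. This follows from data processing.

## 4. The radius-free representation

### 4.1. Setup

**Definition 4.1.** *A radius-free $(c,\alpha)$-representation of capacity $k$ is an encoder and a decoder such that, for every $S$ with $|S|\le k$, every $u\in U$ and every $r\ge0$, the call $\mathrm{Decode}(\hat S,u,r)$ accepts*

- *with probability at least $1-\alpha$ if $D(u,S)\le r$;*
- *with probability at most $\alpha$ if $D(u,S)>cr$.*

*The encoder is not given $r$.*

Our decoders compute a number $\hat D$ that satisfies $D(u,S)\le\hat D\le c\,D(u,S)$ with probability at least $1-\alpha$. Accepting when $\hat D\le cr$ then meets the definition. In Sections 4–6 we assume $c>1$, $d\ge2c$ and $0<\alpha\le1/2$.

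### 4.2. The signature map

Let $\eta=\min(1,c-1)$ and $\kappa=\max(2,c^{1/4})$. Let $L$ be the least power of two with $\kappa^{L-1}\ge d$, so that $2\le L=O(\Lambda)$.

A *signature of width $m$* is $\sigma(x)=(M_0x,\dots,M_{L-1}x)$. Here $M_j\in\mathbb F_2^{m\times d}$ is public, with independent entries of mean $q(\kappa^{-j})$, where
$$q(t)=(1-e^{-t})/2\le t/2 .$$
If $D(x,y)=D$, the bits of $v=\sigma(x)\oplus\sigma(y)$ are independent, and those in the level-$j$ block $v_j$ have mean $q(D/\kappa^j)$.

For $0\le j\le L$, the *$j$-prefix* of $v$ consists of the levels $i\ge j$. The $L$-prefix is empty. We measure a prefix by
$$\|v\|_j=\sum_{i\ge j}(i-j+1)\,|v_i|,$$
where $|v_i|$ is Hamming weight. This quantity satisfies the triangle inequality and is nonincreasing in $j$.

Let $J$ be the largest level with $|v_J|\ge m/4$, or $J=-1$ if there is none. Put $\mathrm{est}(v)=0$ if $J=-1$, and otherwise
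$$\mathrm{est}(v)=\begin{cases}\kappa^{J+1}&\text{if }c\ge16,\\ 2^J\,q^{-1}(|v_J|/m)/(1-\eta/3)&\text{if }c<16,\end{cases}$$
with $q^{-1}=\infty$ on $[1/2,1]$. Call the pair $x,y$ *typical* for $\sigma$ if

- **(T1)** $\|v\|_j\le13m$ for every $j$ with $D\le2\kappa^j$;
- **(T2)** $D<\kappa^{J+1}$ and $D\le\mathrm{est}(v)\le cD$.

**Lemma 4.2.** *(i) At most $2^{28m}$ $j$-prefixes satisfy $\|v\|_j\le26m$. (ii) For $\beta\le1/2$, some width $m=O(\eta^{-2}\log(1/\beta))$ makes each fixed pair typical with probability at least $1-\beta$.*

*Proof.* (i) Summing over all $j$-prefixes gives $\sum_v2^{-\|v\|_j}\le\prod_{t\ge1}(1+2^{-t})^m\le e^m$. So the count is at most $2^{26m}e^m$.

(ii) For (T1) it suffices to treat the smallest $j\ge0$ with $D\le2\kappa^j$. A bit at level $j+t-1$ has mean at most $2^{1-t}$, so
$$\mathbb E\,(3/2)^{\|v\|_j}\le\exp\Big(m\sum_{t\ge1}2^{1-t}\big((3/2)^t-1\big)\Big)=e^{4m}.$$
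Since $(3/2)^{13}>e^5$, (T1) fails with probability at most $e^{-m}$.

(T2) is immediate if $D=0$. Otherwise let $i=\lfloor\log_\kappa D\rfloor$. Bits at level $i$ have mean at least $q(1)>0.31$. The levels from $i+4$ upward have total expected weight at most $m/8$. By Chernoff bounds, $i\le J\le i+3$ except with probability $2e^{-\Omega(m)}$. Then $D<\kappa^{J+1}\le\kappa^4D$, which settles the case $c\ge16$.

If $c<16$, then $\kappa=2$, and $D/2^j\in[1/8,2]$ on the at most four possible levels $j$. By Hoeffding's inequality, $q^{-1}(|v_j|/m)$ is within a factor $1\pm\eta/3$ of $D/2^j$ on all of them, except with probability $8e^{-\Omega(\eta^2m)}$. Finally, $(1+\eta/3)/(1-\eta/3)\le1+\eta\le c$. □

Call the $j$-prefix of $v$ *conclusive* if $j=0$ or $J\ge j$. This can be checked from the prefix, and a conclusive prefix determines $\mathrm{est}(v)$. For a typical pair,
$$\text{an inconclusive $j$-prefix implies } j\ge1\text{ and }D<\kappa^j.\tag{1}$$

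### 4.3. Encoding and decoding

We first encode an ordered list of at most $k$ elements without noise. Section 5.2 adds privacy.

There are stages $s=0,1,\dots,\log L$. Put $n_0=k$ and $n_s=2L/2^s$ for $s\ge1$. The number $n_s$ will bound how many distances are still unknown when the decoder reaches stage $s$. Each stage has its own independent signature $\sigma^s$, of width
$$m_s=O\big(\eta^{-2}\log(n_s/\alpha)\big),$$
chosen so that a pair is atypical with probability at most $\alpha/(4(n_s+1)^3)$.

For each stage, the record of $y$ reveals the $j_s(y)$-prefix of $\sigma^s(y)$, using a parent from a set $P_s(y)$. The set $P_0(y)$ contains all earlier elements. For $s\ge1$,
$$P_s(y)=P(y):=\big\{x\text{ earlier than }y:\ j_0(x)\ge\max(1,j_0(y)),\ \ \|\sigma^0(x)\oplus\sigma^0(y)\|_{j_0(x)}\le13m_0\big\}.$$
This set can be computed from the stage-0 parts of the records.

**Algorithm 1** Append$(y)$. For $s=0,\dots,\log L$:

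1. Find the smallest $j$ for which some $x\in P_s(y)$ has $j_s(x)\le j$ and $\|\sigma^s(x)\oplus\sigma^s(y)\|_j\le26m_s$. The choice $j=L$ with no parent is always allowed.
2. Write $j$, the position of $x$ in $P_s(y)$, and the index of the $j$-prefix of $\sigma^s(x)\oplus\sigma^s(y)$ in the ball of Lemma 4.2(i).
3. Set $j_s(y)=\max(0,j-2^s)$ and write levels $j_s(y),\dots,j-1$ of $\sigma^s(y)$ in full.

**Algorithm 2** Estimate$(u)$. Reconstruct all revealed prefixes, and let $A_0$ contain all elements of the list. For $s=0,\dots,\log L$ and each $x\in A_s$:

1. Form the $j_s(x)$-prefix of $v=\sigma^s(x)\oplus\sigma^s(u)$.
2. If it is conclusive, assign $x$ the estimate $\mathrm{est}(v)$. Otherwise put $x$ in $A_{s+1}$.

Return the smallest estimate, or $\infty$ if the list is empty.

In the last stage $j_s(x)=0$, so every element receives an estimate. Algorithm 1 is *append-only*: a record depends only on its own element, the public coins and the earlier records.

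**Lemma 4.3.** *Every $y$ has $|P(y)|<L$.*

*Proof.* Suppose that $x$ precedes $x'$ in $P(y)$ and $j_0(x)=j_0(x')=j\ge1$. The triangle inequality gives $\|\sigma^0(x)\oplus\sigma^0(x')\|_j\le26m_0$. So the choice $(x,j)$ was available to $x'$, and $j_0(x')\le j-1$, a contradiction. Hence $j_0$ maps $P(y)$ injectively into $\{1,\dots,L-1\}$. □

## 5. Analysis

### 5.1. Error probability

**Theorem 5.1.** *Fix a list of at most $k$ elements and a query $u$. With probability at least $1-\alpha/2$, Algorithm 2 assigns every element $x$ an estimate in $[D(u,x),\,cD(u,x)]$.*

*Proof.* Let $E_s$ be the event that all pairs in $A_s\cup\{u\}$ are typical for $\sigma^s$. We claim that if $E_0$ and $E_s$ hold and $x$ precedes $y$ in $A_{s+1}$, then
$$j_s(y)\le j_s(x)-2^s.\tag{2}$$

Let $j=\max(j_s(x),j_s(y))$. By (1), both elements are within $\kappa^j$ of $u$. Therefore (T1) gives
$$\|\sigma^s(x)\oplus\sigma^s(y)\|_j\le13m_s.\tag{3}$$
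Suppose that $x\in P_s(y)$. Then $(x,j)$ was available to $y$, so $j_s(y)\le\max(0,j-2^s)$. By (1), $j_s(y)\ge1$, and hence $j_s(y)\le j-2^s$. This forces $j=j_s(x)$ and proves (2).

It remains to check that $x\in P_s(y)$. For $s=0$ this holds by definition. Statements (2) and (3) for $s=0$ then say that $x\in P(y)$ whenever $x$ precedes $y$ in $A_1$. Since $A_{s+1}\subseteq A_1$, the claim follows for all $s$.

By (2), the values of $j_s$ on $A_{s+1}$ are at least $2^s$ apart in $\{1,\dots,L-1\}$. So $|A_{s+1}|\le L/2^s=n_{s+1}$.

The set $A_s$ depends only on $\sigma^0,\dots,\sigma^{s-1}$, and so is independent of $\sigma^s$. A union bound over its pairs shows that $E_s$ is the first event to fail with probability at most $\alpha/(4(n_s+1))$. These probabilities sum to less than $\alpha/2$. If no event fails, (T2) makes every estimate correct. □

### 5.2. Differential privacy

**Lemma 5.2.** *Given an append-only rule with $b$-bit records, a capacity $k$ and $\beta\le1/2$, there is an encoder with the following properties.*

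*(i) For every value of the public coins, it is $O(b+\log(k/\beta))$-DP on sets of any size.*

*(ii) It selects an ordered subset $S'\subseteq S$ independently of the public coins. If $|S|\le k$, each fixed element of $S$ is omitted with probability at most $\beta/2$.*

*(iii) With probability at least $1-\beta/2$, the records it outputs are exactly those that the rule writes for $S'$.*

*Proof.* Assign the points of $U$ independently and uniformly to $K=\lceil2k/\beta\rceil$ slots. Each slot keeps the lexicographically first element of $S$ assigned to it, if any. This defines $S'$ and gives (ii).

Visit the slots in order. The intended message of an empty slot is $\perp$. The intended message of an occupied slot is the record that the rule computes from its element and the *published* earlier records. If those records cannot be parsed, or the result does not fit in $b$ bits, the intended message is $\perp$. With probability $p=\beta/(2K)$ the slot publishes a uniform member of $\{0,1\}^b\cup\{\perp\}$. Otherwise it publishes its intended message. This gives (iii).

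For (i), fix the assignment. Neighboring sets differ in the content of at most one slot. The probability of a given transcript is a product of $K$ conditional probabilities, each determined by the transcript and the content of one slot. So at most one factor changes. Every factor lies in $[p/(2^b+1),1]$, and hence $\varepsilon\le\ln((2^b+1)/p)$. □

We will also need the case of a single radius.

**Corollary 5.3.** *For $r>0$, $n\ge1$ and $\beta\le1/2$, there is an encoder that is $O(\log(n/\beta))$-DP on sets of any size and, when $|S|\le n$, distinguishes $D(u,S)\le r$ from $D(u,S)\ge2r$ with error at most $\beta$.*

*Proof.* Let the record of $x$ be $Mx$, where $M$ has $m=O(\log(n/\beta))$ rows and independent entries of mean $q(1/(2r))$. Accept if some record differs from $Mu$ in fewer than $m/4$ places. Since $q(1/2)<0.2$ and $q(1)>0.31$, Hoeffding's inequality and Lemma 5.2 with $\beta/2$ give the claim. □

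### 5.3. Space and complexity

By Lemmas 4.2(i) and 4.3, stage 0 writes $O(\log k+\log L+m_0)$ bits, and stage $s\ge1$ writes $O(\log L+2^sm_s)$ bits. The numbers $n_s$ for $s\geq 1$ are distinct powers of two, so
$$\sum_{s\ge1}2^sm_s=O\Big(\eta^{-2}L\sum_{s\ge1}\frac{\log(n_s/\alpha)}{n_s}\Big)=O\big(\eta^{-2}L\log(1/\alpha)\big).$$
Also $\log^2L=O(L)$. A record therefore has $b=O(\eta^{-2}(\log k+\Lambda\log(1/\alpha)))$ bits.

**Theorem 5.4.** *For $c>1$, $d\ge2c$ and $\alpha\le1/2$, there is a radius-free $(c,\alpha)$-representation of capacity $k$ that is $\varepsilon$-DP on sets of any size, where*
$$\varepsilon=O\Big(\Big(\frac c{c-1}\Big)^2\Big(\log k+\Lambda\log\frac1\alpha\Big)\Big).$$
*For $|S|\le k$, its expected size is $O(k\varepsilon)$ bits. Encoding and decoding take time polynomial in $k$, $d$, $1/\eta$ and $1/\alpha$.*

*Proof.* Apply Lemma 5.2 to Algorithm 1 with $\beta=\alpha/2$. Except with probability $\alpha/2$, no slot is corrupted and $S'$ retains a nearest neighbor of $u$ (if $S\neq\emptyset$). Theorem 5.1 then gives the error bound. We store only the slots other than $\perp$, of which there are at most $k+1$ in expectation. Indices in the ball of Lemma 4.2(i) are computed by dynamic programming over bit positions and remaining weight. □

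## 6. Large approximation factors

For large $c$ we cannot afford even a pointer to an earlier element, which takes $\log k$ bits. We first split $S$ privately into small buckets, and apply Theorem 5.4 inside each.

### 6.1. Keys and lists

**Lemma 6.1.** *Let $C_1$ be a sufficiently large absolute constant, $R>0$, $\beta\le1/10$ and $\tau^2=C_1\ln(k/\beta)$. There are a random key map $z:U\to\{0,\dots,M\}$, with $\log M=O(\tau^2)$, and random lists of keys $Q(u,r)$ for $0<r\le R/C_1$, such that for fixed $u,x,r$:*

*(i) if $D(u,x)\le r$, then $\Pr[z(x)\notin Q(u,r)]\le2\beta$;*

*(ii) if $D(u,x)\ge R$, then $\Pr[z(x)\in Q(u,r)]\le\beta/k$;*

*(iii) $|Q(u,r)|\le\exp\big(O(\tau^2r/R+\log(1/\beta))\big)$ with probability at least $1-\beta$;*

*(iv) $\Pr[z(u)\ne z(x)]=O\big(\tau^4\sqrt{D(u,x)/R}\big)$.*

*Proof.* Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and recall that $\varphi(t)\le(t+1)\bar\Phi(t)$ for $t\ge0$. Put $B=\ln(1/\beta)$ and $M=\lceil B/\bar\Phi(\tau)\rceil=O(\tau^3e^{\tau^2/2})$.

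Take independent centered Gaussian fields $G_1,\dots,G_M$ on $U$ with covariance $e^{-D(x,y)/R}$. This kernel is a tensor power of a positive definite $2\times2$ matrix, so the fields exist. Let $z(x)$ be the least $i$ with $G_i(x)\ge\tau$, or 0 if there is none. With $\lambda=r/R$ and $\Delta=\lambda\tau+2\sqrt{\lambda B}\le\tau/10$, let
$$Q(u,r)=\{i\ge1:G_i(u)\ge\tau-\Delta\}.$$
Write $G_i(u)=\rho G_i(x)+\sqrt{1-\rho^2}\,Z_i$, where $\rho=e^{-D(u,x)/R}$ and the $Z_i$ are standard normals independent of all the values at $x$.

(i) We have $\Pr[z(x)=0]\le\beta$. Otherwise $Z_{z(x)}\ge-\sqrt{2B}$ except with probability $\beta$. Since $\rho\ge1-\lambda$ and $1-\rho^2\le2\lambda$, this gives $G_{z(x)}(u)\ge\tau-\Delta$.

(ii) The event requires $G_i(x)+G_i(u)\ge1.9\tau$ for some $i$. The sum has variance at most $2(1+1/e)$. So the probability is at most $Me^{-0.65\tau^2}\le e^{-\tau^2/10}\le\beta/k$.

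(iii) The expected size is $M\bar\Phi(\tau-\Delta)\le(B+1)e^{(\tau+1)\Delta}$, and $(\tau+1)\Delta\le4\lambda\tau^2+2B$. Apply Markov's inequality.

(iv) Now put $\lambda=D(u,x)/R$, which we may assume is at most $1/2$. By symmetry, the probability is at most $2M\Pr[G_1(x)\ge\tau>G_1(u)]$. The latter event implies $0\le G_1(x)-\tau\le2(\lambda\tau+\sqrt{2\lambda}\,|Z_1|)$, so it has probability $O(\varphi(\tau)\tau\sqrt\lambda)$. Finally, $M\varphi(\tau)\le(B+1)(\tau+1)=O(\tau^3)$. □

### 6.2. The bucketed representation

**Theorem 6.2.** *For $c\ge2C_1$, $d\ge2c$ and $\alpha\le1/2$, there is an $\varepsilon$-DP radius-free $(c,\alpha)$-representation of capacity $k$ and size $O(k\varepsilon)$ bits, where*
$$\varepsilon=O\Big(\frac{\log k}{c}+\Lambda\log\frac1\alpha+(\log\log kd)^2\Big).$$

*Proof.* Put $g=c/2$, $\ell=\lceil\log d\rceil+1$ and $\beta=\alpha/(40\ell^2)$. For $0\le j<\ell$, take public $(z_j,Q_j)$ from Lemma 6.1 with $R_j=g2^j$. For a large constant $C$, let $W$ be the least integer with
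$$g^W\ge\min(2d,\ C\tau^8/\alpha^2).$$
Then $W\le\ell$. Put $r_{j,t}=2^jg^{-t}$. Let $N_t$ be the bound of Lemma 6.1(iii) for $Q_j(u,r_{j,t})$, so that $\log N_t=O(\tau^2g^{-t-1}+\log(1/\beta))$.

*Encoding.* For every pair $(j,z)$, count the elements $x\in S$ with $z_j(x)=z$ and add Laplace noise of scale $\ell$. Call the pair *heavy* if the result exceeds $n/2$, where $n=2\lceil\ell\ln(\ell(M+1)/\beta)\rceil$. Publish which pairs are heavy.

The *home* of a point $x\in U$ is $(j,z_j(x))$ for the largest $j$ at which this pair is not heavy, if there is such a $j$. The *bucket* of a pair consists of the elements of $S$ with that home. For every pair $(j,z)$, publish the following encodings of its bucket, with capacity $n$ and fresh coins:

- for $t=0,\dots,W$, the encoding of Corollary 5.3 with radius $r_{j,t}$ and error $\beta/N_t$;
- the encoding of Theorem 5.4 with factor $c$ and error $\alpha/4$.

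Also publish the indicator vector of $S$, with each bit flipped with probability $\alpha/4$.

*Decoding.* Return the least of the following values, or $\infty$ if there are none:

- (a) $R_j$, whenever $(j,z)$ is heavy for some $z\in Q_j(u,2^j)$;
- (b) $2r_{j,t}$, whenever the radius-$r_{j,t}$ test of $(j,z)$ accepts $u$ for some $z\in Q_j(u,r_{j,t})$;
- (c) the estimate of Theorem 5.4 from the bucket at the home of $u$;
- (d) zero, if the noisy indicator of $u$ is 1.

*Error.* Suppose that $S$ is nonempty, let $x$ be a nearest element, and put $D=D(u,x)$. The following statements all hold except with probability $10\ell^2\beta=\alpha/4$.

1. Every Laplace noise has magnitude at most $n/2$. So heavy pairs have positive counts, and buckets have at most $n$ elements.
2. For every $j$, no $y\in S$ with $D(u,y)\ge R_j$ has $z_j(y)\in Q_j(u,2^j)$.
3. For every $j$ and $t\le W$, the list $Q_j(u,r_{j,t})$ has at most $N_t$ keys, and it contains $z_j(x)$ if $D\le r_{j,t}$.
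4. None of the tests made in (b) errs.

For statement 4, note that the buckets and lists are determined before the coins of the tests are drawn. For the same reason, (c) errs with probability at most $\alpha/4$. So does (d).

Finally, we require $z_j(u)=z_j(x)$ at every level with $1\le D\le r_{j,W+1}$. If $g^W\ge2d$, there is no such level. Otherwise Lemma 6.1(iv) and a geometric sum bound the failure probability by $O(\tau^4g^{-W/2})\le\alpha/4$.

Assume that nothing fails. Then every value in (a)–(d) is at least $D(u,S)$. This argument also covers $S=\emptyset$. We show that some value is at most $cD$. If $D=0$, use (d). Otherwise let $i=\lceil\log D\rceil$. If $(i,z_i(x))$ is heavy, (a) gives $R_i<cD$. If it is not, $x$ has a home at some level $j\ge i$, so $D\le r_{j,0}$. Two cases remain.

- If $r_{j,t+1}<D\le r_{j,t}$ for some $t\le W$, then (b) gives $2r_{j,t}<cD$.
- If $D\le r_{j,W+1}$, then $u$ and $x$ have equal keys from level $j$ upward. They therefore have the same home, and (c) gives at most $cD$.

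*Privacy.* The counts have sensitivity $\ell$, so the heavy pairs cost 1. Once they are published, adding an element changes at most one bucket. Composition gives
$$\varepsilon=O\big(\tau^2/g+(W+1)\log(n/\beta)+\Lambda\log(1/\alpha)\big).$$
Here $\tau^2/g=O((\log k)/c+\log(1/\beta))$. Put $A=\log(1/\alpha)$ and $V=\log\log kd$. Then $\log(n/\beta)=O(A+V)$ and $W+1=O(\min(\Lambda,A+V))$. Their product is $O(\Lambda A)$ if $A\ge V$, and $O(V^2)$ otherwise.

*Space.* We compress the release by importance sampling, as in [16]. Fix the public coins and let $P_S$ be the output law. Add to the public coins $N=\lceil e^{k\varepsilon}/\alpha^2\rceil$ independent samples $Y_i$ from $P_\emptyset$. Publish only an index $i$, drawn with probability proportional to $\omega_i=P_S(Y_i)/P_\emptyset(Y_i)$.

Between neighboring sets each weight changes by a factor at most $e^\varepsilon$, so this is $2\varepsilon$-DP. The weights have mean 1 and are at most $e^{k\varepsilon}$. Let $\bar\omega$ be their average. The selected sample lies in a set $E$ with probability $\mathbb E[(N\bar\omega)^{-1}\sum_i\omega_i\mathbf 1_E(Y_i)]$. This differs from $P_S(E)$ by at most
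$$\mathbb E|\bar\omega-1|\le\sqrt{e^{k\varepsilon}/N}\le\alpha.$$
The index has $O(k\varepsilon)$ bits. Replacing $\alpha$ by $\alpha/2$ throughout completes the proof. □

## 7. Lower bounds

Throughout this section, $\alpha\le1/10$, $\delta\le1/100$ and $d\ge\max(d_0(c),\log^2(k/\alpha))$, where $d_0(c)$ is sufficiently large.

### 7.1. The hard instances

Put
$$a=\frac{2c-2}{2c-1},\qquad w=\lceil4c\rceil,\qquad H=\Big\lfloor\frac{\log d}{3\log w}\Big\rfloor=\Theta(\Lambda).$$
For $(k',\gamma)$ equal to $(k,1/100)$ or $(1,\alpha)$, let $n=\lceil C_2a^{-2}(c+\ln(k'/\gamma))\rceil$, where $C_2$ is a large absolute constant. Since $n=O_c(\sqrt d)$, we have $nw^H\le d/8$.

A sequence of blocks $X_0,\dots,X_{H-1}\in\{0,1\}^n$ defines a point of $U$: repeat block $j$ exactly $w^j$ times and pad with zeros. In the *level-$j$ instance*, $S$ consists of $k'$ points $X^{(1)},\dots,X^{(k')}$. They share uniformly random blocks above $j$, and all their other blocks are independent and uniform.

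The query $u_j(y)$ has the shared blocks above $j$, the block $y$ in position $j$, and zeros below. With $\mu=\sum_{i<j}w^{i-j}\le1/(w-1)$, define $r_j$ by
$$c\,r_j=w^jn\Big(\frac{1+\mu}2-\frac a{16}\Big).$$

**Lemma 7.1.** *If $y$ is an $a$-correlated copy of $X^{(i)}_j$, then $D(u_j(y),S)\le r_j$ with probability at least $0.99$. If $y$ is uniform and independent of $S$, then $D(u_j(y),S)>cr_j$ with probability at least $1-\gamma$. Both events may also require the $k'$ points to be distinct.*

*Proof.* The variable $Z=w^{-j}D(u_j(y),X^{(i)})$ is a sum of independent variables in $[0,1]$, whose squared ranges total at most $2n$.

In the first case, $c(1-a)/2=1/2-a/4$ and $(c-1)\mu/2\le a/8$. Hence $\mathbb E[cZ]\le n((1+\mu)/2-a/8)\le n$ and $\operatorname{Var}(cZ)\le cn$. Chebyshev's inequality bounds the failure probability by $256c/(a^2n)\le 256/C_2$.

In the second case, $\mathbb EZ=n(1+\mu)/2$ for each point. Hoeffding's inequality bounds the failure probability by $k'e^{-a^2n/256}$. Two points coincide with probability at most $k'^22^{-n}$. A large $C_2$ gives all the claims. □

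Let the *view* $V$ consist of the release and the shared blocks. It determines the function $f(y)=\Pr[\mathrm{Decode}(\hat S,u_j(y),r_j)\text{ accepts}]$, where the probability is over the decoder's own coins. Accuracy at radius $r_j$ gives
$$\mathbb E\,\hat f(\emptyset)\le\alpha+\gamma,\qquad \mathbb E\,T_af(X_j^{(i)})\ge0.89\quad\text{for every }i.\tag{4}$$

### 7.2. The cost of many elements

**Lemma 7.2.** *Take $(k',\gamma)=(k,1/100)$ with $k\ge k_0(c)$, and assume (4). There is a set $B_f\subseteq\{0,1\}^n$, determined by $f$, of density at most $e^{-E}$, where $E=\Omega\big(\frac{c}{(c-1)^2}\log k\big)$, such that*
$$\frac1k\sum_i\Pr\big[X_j^{(i)}\in B_f\big]\ge\frac19 .$$

*Proof.* For large $k$ we have $a^2n\le2C_2\ln k$. Let $t=\lfloor\zeta\ln k\rfloor$ and $\xi=\zeta/(2C_2)$, where $\zeta>0$ is an absolute constant small enough that
$$\sum_{|A|\le t}a^{2|A|}\le\xi^{-t}(1+\xi a^2)^n\le k^{\zeta\ln(e/\xi)}\le k^{1/4}.$$
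Write $T_af=\hat f(\emptyset)+f_{\rm lo}+f_{\rm hi}$, where $f_{\rm lo}$ contains the degrees $1,\dots,t$. Define $B_f=\{x:f_{\rm hi}(x)\ge1/4\}$.

*The set meets the data.* We have $f_{\rm lo}(x)=\langle\phi,\psi(x)\rangle$, where $\phi=(\hat f(A))$ and $\psi(x)=(a^{|A|}\chi_A(x))$ are indexed by $1\le|A|\le t$. Since $f$ takes values in $[0,1]$, $\|\phi\|\le1/2$.

The vectors $\psi_i=\psi(X_j^{(i)})$ are independent and centered. They have squared norm at most $k^{1/4}$, and their covariance $\Sigma$ has operator norm at most 1. Let $X$ be $X_j^{(i)}$ for a uniform index $i$. However $\phi$ depends on the data,
$$|\mathbb Ef_{\rm lo}(X)|\le\tfrac12\,\mathbb E\Big\|\tfrac1k\sum_i\psi_i\Big\|\le\tfrac12k^{-3/8},$$
$$\mathbb Ef_{\rm lo}(X)^2\le\tfrac14\Big(1+\mathbb E\Big\|\tfrac1k\sum_i\psi_i\psi_i^{\top}-\Sigma\Big\|_F\Big)\le\tfrac14(1+k^{-1/4}).$$
For large $k$, (4) now gives $\mathbb Ef_{\rm hi}(X)\ge0.77$. Since $|T_af-\hat f(\emptyset)|\le1$, we also have $(\mathbb Ef_{\rm hi}(X)^2)^{1/2}\le1.51$. By Cauchy–Schwarz,
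$$0.77\le\tfrac14+1.51\sqrt{\Pr[X\in B_f]},$$
so $\Pr[X\in B_f]\ge1/9$.

*The set is small.* Put $a'=(1+a)/2$ and $p=1+(a'/a)^2\ge1/(4a^2)$. Let $f^{>t}$ be the part of $f$ above degree $t$. By (F1),
$$\|f_{\rm hi}\|_p=\|T_{a/a'}T_{a'}f^{>t}\|_p\le\|T_{a'}f^{>t}\|_2\le(a')^{t+1}\le k^{-\zeta(1-a)/2}.$$
By Markov's inequality, $B_f$ has density at most $(4k^{-\zeta(1-a)/2})^p$. For $k\ge k_0(c)$, this is at most $e^{-E}$ with $E=\zeta(1-a)\ln k/(16a^2)$. Finally, $(1-a)/a^2\ge c/(4(c-1)^2)$. □

**Theorem 7.3.** *Let $k\ge k_0(c)$. A representation of capacity $k$ that is accurate at any one of the radii $r_0,\dots,r_{H-1}$ defined with $(k',\gamma)=(k,1/100)$ needs $\Omega\big(\frac c{(c-1)^2}\,k\log k\big)$ bits in expectation. If it is $(\varepsilon,\delta)$-DP, then $\varepsilon=\Omega\big(\frac c{(c-1)^2}\log k\big)$.*

*Proof.* Choose $i$ with $\Pr[X_j^{(i)}\in B_f]\ge1/9$. The other $k-1$ points form a set equal or adjacent to $S$. If that set is encoded instead, the view is independent of $X_j^{(i)}$. Privacy gives $1/9\le e^{\varepsilon-E}+\delta$, so $\varepsilon\ge E-\ln10$.

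For space, (F3) gives
$$\frac1k\sum_iI(X_j^{(i)};V)\ge E/9-\ln2.\tag{5}$$
The blocks $X_j^{(i)}$ are independent of each other, of the shared blocks and of the public coins. So the sum in (5) is $O(s+1)$ for an encoding of expected length $s$. Both bounds follow by taking $k_0(c)$ large. □

### 7.3. The cost of many scales

**Theorem 7.4.** *A radius-free $(c,\alpha)$-representation of capacity $k$ needs $\Omega\big(k(\frac c{c-1})^2\Lambda\log\frac1\alpha\big)$ bits in expectation. If it is $(\varepsilon,\delta)$-DP, then $\varepsilon=\Omega\big((\frac c{c-1})^2\Lambda\log\frac1\alpha\big)$.*

*Proof.* Take $(k',\gamma)=(1,\alpha)$. The instance is now the same at every level: a single point $X$ with uniform blocks.

Let $P_x$ be the law of the release on $\{x\}$. Privacy implies that the measure $\min(P_x,e^\varepsilon P_\emptyset)$ has mass at least $1-\delta$. Move the remaining mass to a new symbol on which the decoder rejects, and call the resulting release $\tilde S$. All its conditional laws are bounded by $2e^\varepsilon$ times one probability measure. Hence $I(X;\tilde S)\le\varepsilon+\ln2$.

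Let $Y$ be an $a$-correlated copy of $X_j$. By (4), the decoder accepts $u_j(Y)$ at radius $r_j$ with probability at least $0.88$. For an independent $Y$ it accepts with probability at most $2\alpha$. By (F2) and (F3),
$$a^2I(X_j;\tilde S\mid X_{>j})=a^2I(X_j;\tilde S,X_{>j})\ge0.88\ln\frac1{2\alpha}-\ln2\ge\frac14\ln\frac1\alpha .$$
The chain rule gives $I(X;\tilde S)\ge\frac H{4a^2}\ln\frac1\alpha$. Since $a\le2(c-1)/c$ and $H$ is large, the privacy bound follows.

For space, take $k$ independent such points and give them fixed tags in the unused coordinates, at pairwise distance at least $d/8$. Such tags exist by the Gilbert–Varshamov bound, because $\log k\le\sqrt d$. Since $cr_j<d/8$, a query carrying one point's tag is far from all the other points. The argument above, applied to the unmodified release, gives information at least $\frac H{4a^2}\ln\frac1\alpha$ about each point. These amounts add by independence. □

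The same instances explain why Algorithm 1 reads the earlier records.

**Proposition 7.5.** *Let $k\ge k_0(c)$. Suppose that each element sends a message through the same channel, using only its own value, public coins and independent private coins. If the messages form a radius-free $(c,\alpha)$-representation of capacity $k$, they need $\Omega_c(\log k\log d)$ bits each. If the channel is $\varepsilon$-locally private, meaning that its output laws on any two inputs are within a factor $e^\varepsilon$, then $\varepsilon=\Omega_c(\log k\log d)$.*

*Proof.* Use the instances with $k'=k$. Let $Z$ be the message of a point $X$ with uniform blocks. In the level-$j$ instance, given the public coins and the shared blocks, the other messages are independent of point $i$ and its message. So every term in (5) equals $I(X_j;Z\mid X_{>j},\text{coins})$. Summing over $j$ gives $I(X;Z\mid\text{coins})\ge H(E/9-\ln2)$. This information is at most the message length, and at most $\varepsilon$ under local privacy. □

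By contrast, with one slot per user, the construction of Theorem 5.4 is a locally private protocol in which each user speaks once, in turn. For constant $\alpha$ it has $\varepsilon=O_c(\log k+\log d)$.

### 7.4. Main result

**Theorem 7.6.** *For every $c>1$ there is $d_0(c)$ such that the following holds. Let $k\ge1$, $0<\alpha\le1/10$ and $d\ge\max(d_0(c),\log^2(k/\alpha))$, and put*
$$F=\frac c{(c-1)^2}\log k+\Big(\frac c{c-1}\Big)^2\,\frac{\log d}{\log2c}\,\log\frac1\alpha .$$
*Among radius-free $(c,\alpha)$-representations of capacity $k$:*

*(i) there is one that is $O(F)$-DP and has expected size $O(kF)$ bits;*

*(ii) every $(\varepsilon,\delta)$-DP one with $\delta\le1/100$ has $\varepsilon=\Omega(F)$;*

*(iii) every one, private or not, has expected size $\Omega(kF)$ bits on some set.*

*The implied constants are absolute, and sizes exclude public coins.*

*Proof.* For (i), use Theorem 5.4 if $c<2C_1$, and Theorem 6.2 otherwise. In the latter case, $(\log\log kd)^2=O((\log k)/c+\Lambda)$ for all $k$ once $d\ge d_0(c)$.

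If $k\ge k_0(c)$, parts (ii) and (iii) follow from Theorems 7.3 and 7.4. If $k<k_0(c)$, the second term of $F$ dominates for large $d_0(c)$, and Theorem 7.4 suffices. □

**Comparison with prior work** For constant $c$ and $\alpha$ and $d\le\mathrm{poly}(k)$, Theorem 5.4 has the same order of privacy as [2] and serves every radius. For fixed $c$, the radius $r_0=\Theta_c(\log k)$ lies in the regime of [2], so Theorem 7.3 shows that its $\log k$ penalty cannot be removed there. In Hamming space, Theorem 5.1 and the record length in Section 5.3 also remove the $\log(1/\eta)$ factor from the non-private bound of [9].

The space bound conjectured in [2, Section 6.1] contains a term $\Omega(kr^2/d)$, and this cannot hold with two-sided error. For $c=2$, $\alpha=1/10$, $k=d$ and $r=d/8$, that term is $\Omega(d^2)$. Theorem 5.4 uses $d\cdot\mathrm{polylog}\,d$ bits even when its public matrices are counted.

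## 8. Future work

### 8.1. Efficiency for large factors

Theorem 6.2 is information-theoretic, and we claim no running time for it. We do not know whether its $(\log\log kd)^2$ term can be removed when $c$ grows with $d$.

### 8.2. Rounds of interaction

In the local model, for constant $c$ and $\alpha$ and in the range of Section 7, one simultaneous round requires the product of the two logarithms, while $k$ sequential turns achieve their sum. The optimal cost with a fixed number of rounds is open.

## 9. Conclusion

A private distance-sensitive representation need not commit to a radius. Under the assumptions of Theorem 7.6, the number of elements and the number of scales contribute separate terms to the privacy parameter, and both terms are necessary. The resulting logarithmic $\varepsilon$ is a weak guarantee in absolute terms. The lower bounds show that an asymptotically stronger one requires relaxing the accuracy demanded of the queries.

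## References

[1] S. Patel, G. Persiano, J. Y. Seo, K. Yeo, Differentially private set representations, NeurIPS, 2024. arXiv:2501.16680.

[2] P. Cesaretti, Differentially private distance-sensitive set representations, ICTCS, 2026.

[3] A. Kirsch, M. Mitzenmacher, Distance-sensitive Bloom filters, ALENEX, 2006.

[4] M. Goswami, R. Pagh, F. Silvestri, J. Sivertsen, Distance sensitive Bloom filters without false negatives, SODA, 2017. arXiv:1607.05451.

[5] A. Andoni, P. Indyk, S. Mahabadi, S. Narayanan, Differentially private approximate near neighbor counting in high dimensions, NeurIPS, 2023.

[6] M. Aumüller, F. Boninsegna, F. Silvestri, Differentially private high-dimensional approximate range counting, revisited, FORC, 2025. arXiv:2409.07187.

[7] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten, Optimal hashing-based time-space trade-offs for approximate near neighbors, SODA, 2017. arXiv:1608.03580.

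[8] E. Kushilevitz, R. Ostrovsky, Y. Rabani, Efficient search for approximate nearest neighbor in high dimensional spaces, SIAM Journal on Computing 30 (2000).

[9] P. Indyk, T. Wagner, Approximate nearest neighbors in limited space, COLT, 2018. arXiv:1807.00112.

[10] J. Ziv, A. Lempel, Compression of individual sequences via variable-rate coding, IEEE Transactions on Information Theory 24 (1978).

[11] T. S. Jayram, D. P. Woodruff, Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error, ACM Transactions on Algorithms 9 (2013).

[12] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz, Communication complexity of estimating correlations, STOC, 2019. arXiv:1901.09100.

[13] C. Dwork, A. Roth, The algorithmic foundations of differential privacy, Foundations and Trends in Theoretical Computer Science 9 (2014).

[14] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014, Chapter 9.

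[15] R. Ahlswede, P. Gács, Spreading of sets in product spaces and hypercontraction of the Markov operator, Annals of Probability 4 (1976).

[16] A. Shah, W.-N. Chen, J. Ballé, P. Kairouz, L. Theis, Optimal compression of locally differentially private mechanisms, AISTATS, 2022.
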